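# A One-Step Convergence Proof for Distributed Subgradient Methods over Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the theorem of Lobel and Ozdaglar on minimizing a sum of convex functions over a network whose weights are redrawn independently at every iteration. Standard proofs of such results first bound the disagreement among the agents over time and then study the agents' average. We give a proof that needs neither step. An elementary estimate for a single agent, affine in the random weights, shows that the total squared distance to an optimum obeys the basic inequality of the centralized subgradient method. Summing this inequality proves the theorem, under weaker hypotheses and with an almost sure limit in place of a limit inferior.**

## I. Introduction

When agents in a network share an optimization problem, each typically sees only its own part of the cost and reaches the others over unreliable links. The distributed subgradient method of Nedić and Ozdaglar [12], which has its roots in the work of Tsitsiklis [15], is designed for this situation. Each agent repeatedly averages the estimates it receives and corrects the result with a subgradient of its own cost.

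Lobel and Ozdaglar [7] analyzed this method for independent and identically distributed (i.i.d.) weight matrices that are connected only in the mean. Their main result, Theorem 1 of [7], concerns diminishing stepsizes. It states that the cost of each agent's time-averaged estimate tends to the optimal value in expectation, and that its limit inferior is almost surely optimal. Their argument uses ordered activations of spanning trees, a large deviations bound, and the decay of products of random matrices.

The shortest alternative known to us replaces those tools by a mean-square contraction, as in the gossip analysis of Boyd *et al.* [3] (see Duchi *et al.* [5], Nedić [10], and Morral *et al.* [9] for its use in optimization). That route has four parts:

1. Derive a spectral gap for a second-moment matrix of the weights.
2. Solve a recursion for the deviations from the network average, and sum the solution against the stepsizes.
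3. Prove a perturbed subgradient inequality for the network average.
4. Transfer the conclusion back to the agents.

The separation between consensus and optimization is also present in the more general results of Aghajan and Touri [1] and Li *et al.* [6], and in the recent analysis of gradient tracking by Alghunaim [2].

Our proof uses a single recursion. If the estimates form a set of diameter $D$ and the stepsize is $\alpha$, disagreement adds a term of order $\alpha D$ to the total squared distance from an optimum. In the same iteration, averaging removes a term of order $D^2$ in expectation. The net increase is at most of order $\alpha^2$ whatever the value of $D$, so we never need to bound $D$. The proof of the main theorem uses no matrix products, eigenvalues, network average, or martingale theory. It consists of expanding a square, applying the Cauchy–Schwarz inequality twice, and telescoping.

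Several ingredients have precedents. The decrease of quadratic functions under averaging is central to Nedić *et al.* [11] and Touri and Nedić [14], and our Lyapunov function is a standard one (see, e.g., [6]). The closest idea we know of is due to Srivastava and Nedić [13]. As we recall it, their analysis of a two-stepsize method with noisy links also offsets the subgradient error by a negative disagreement term. It is also known that column sums need to equal one only in expectation [1], [9], [10], and that the iterates converge almost surely [1], [8]. Our contribution is the short proof. Its key is Lemma 1, whose affine form lets us replace the random network by its mean at once.

Section II states the model, and Section III proves the one-step inequality. Section IV deduces the main theorem and then two supplements, on the iterates and on constant stepsizes. Section V contains closing remarks.

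**Basic Notation and Notions:**

We write $x'y$ for the inner product on $\mathbb{R}^m$ and $\|x\|$ for the Euclidean norm. A matrix is *stochastic* if it is nonnegative with unit row sums, and *doubly stochastic* if it also has unit column sums. A *subgradient* of a convex function $F:\mathbb{R}^m\to\mathbb{R}$ at $x$ is a vector $d$ such that

$$d'(x-z)\ \ge\ F(x)-F(z)\qquad\text{for all } z\in\mathbb{R}^m. \tag{1}$$

Such a vector exists at every $x$. We use the Cauchy–Schwarz inequality in the form

$$\Big\|\sum_l c_lv_l\Big\|^2\le\Big(\sum_l c_l\Big)\sum_l c_l\|v_l\|^2,\qquad c_l\ge0. \tag{2}$$

## II. The Model

Each agent $i\in\mathcal N=\{1,\dots,n\}$ holds a convex function $f_i:\mathbb{R}^m\to\mathbb{R}$. The sum $f=\sum_i f_i$ is assumed to attain its minimum $f^*$ on a nonempty set $X^*$. Starting from deterministic vectors $x_i(0)$, the agents compute

$$x_i(k+1)=\sum_{j=1}^n a_{ij}(k)x_j(k)-\alpha(k)d_i(k), \tag{3}$$

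where $\alpha(k)>0$ is a deterministic stepsize and $d_i(k)$ is a subgradient of $f_i$ at $x_i(k)$. The time-averaged estimates are

$$\tilde x_i(k)=\frac{\sum_{t=0}^k\alpha(t)x_i(t)}{\sum_{t=0}^k\alpha(t)}. \tag{4}$$

**Assumption 1:** (Bounded Subgradients) *Every subgradient of every $f_i$ has norm at most $L$.*

By (1), each $f_i$ is then $L$-Lipschitz.

### A. Model of Communication

**Assumption 2:** (Weights) *The matrices $A(k)=[a_{ij}(k)]$ are stochastic and i.i.d. For some $\gamma\in(0,1)$, their diagonal entries are almost surely at least $\gamma$.*

The other two conditions involve only the mean matrix $\tilde A=E[A(k)]$.

**Assumption 3:** (Connectivity) *The directed graph on $\mathcal N$ with edge set $\tilde{\mathcal E}=\{(j,i)\mid\tilde A_{ij}>0\}$ is strongly connected.*

**Assumption 4:** (Balance in the Mean) *Each column of $\tilde A$ sums to one.*

Assumption 4 holds in particular if $A(k)$ is almost surely doubly stochastic, as required in [7]. As in that paper, we decrease $\gamma$ if necessary so that

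$$\tilde A_{ij}\ge2\gamma\qquad\text{for all }(j,i)\in\tilde{\mathcal E}. \tag{5}$$

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $A(0),\dots,A(k-1)$ and the estimates up to time $k$. As usual, subgradients are selected measurably and without knowledge of future weights, so $A(k)$ is independent of $\mathcal F_k$. Since $\|x_i(k)\|\le\max_j\|x_j(0)\|+L\sum_{t<k}\alpha(t)$, all expectations taken at a fixed time below are finite.

## III. Analysis of the Subgradient Method

This section examines one iteration, and its results hold for any stepsize $\alpha(k)\ge0$. We omit the argument $k$ where no confusion can arise. The first lemma holds almost surely and involves no expectation.

**Lemma 1:** *Under the Bounded Subgradients and Weights assumptions, for every $i\in\mathcal N$ and $z\in\mathbb{R}^m$,*

$$\|x_i(k+1)-z\|^2\le\sum_{j}a_{ij}\Big(\|x_j-z\|^2-\frac\gamma2\|x_j-x_i\|^2\Big)-2\alpha\big(f_i(x_i)-f_i(z)\big)+\frac{2L^2\alpha^2}{\gamma}.$$

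*Proof:* Set

$$h=x_i(k+1)-x_i=\sum_{j\ne i}a_{ij}(x_j-x_i)-\alpha d_i,\qquad q=\sum_{j}a_{ij}\|x_j-x_i\|^2.$$

Expanding the squares around $x_i$ gives

$$\begin{aligned}
\|x_i(k+1)-z\|^2&=\|x_i-z\|^2+2h'(x_i-z)+\|h\|^2,\\
\sum_j a_{ij}\|x_j-z\|^2&=\|x_i-z\|^2+2(h+\alpha d_i)'(x_i-z)+q.
\end{aligned}$$

Subtracting, we obtain

$$\|x_i(k+1)-z\|^2=\sum_j a_{ij}\|x_j-z\|^2-2\alpha d_i'(x_i-z)+\|h\|^2-q. \tag{6}$$

The vector $h$ is a combination of the vectors $x_j-x_i$ for $j\neq i$, with weights $a_{ij}$, and the vector $-2\alpha d_i/\gamma$, with weight $\gamma/2$. These weights sum to $1-a_{ii}+\gamma/2\le1-\gamma/2$. Hence (2) yields

$$\|h\|^2\le\Big(1-\frac\gamma2\Big)\Big(q+\frac{2L^2\alpha^2}{\gamma}\Big)\le q-\frac\gamma2q+\frac{2L^2\alpha^2}{\gamma}.$$

Substitute this in (6), and apply (1) to $d_i'(x_i-z)$. ∎

We now add these estimates over the agents. Define

$$V_z(k)=\sum_{i}\|x_i(k)-z\|^2,\qquad D(k)=\max_{i,j}\|x_i(k)-x_j(k)\|,\qquad M=\frac{4n^3L^2}{\gamma^2}.$$

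**Lemma 2:** (One-Step Inequality) *Under Assumptions 1–4, for every agent $p$, every $z\in\mathbb{R}^m$, and every $k\ge0$,*

$$E[V_z(k+1)\mid\mathcal F_k]\le V_z(k)-2\alpha(k)\big(f(x_p(k))-f(z)\big)-\frac{\gamma^2}{2n}D(k)^2+M\alpha(k)^2. \tag{7}$$

*Proof:* The bound in Lemma 1 is affine in the weights $a_{ij}$, with $\mathcal F_k$-measurable coefficients. Conditioning on $\mathcal F_k$ therefore replaces $a_{ij}$ by $\tilde A_{ij}$. Summing over $i$ and using $\sum_i\tilde A_{ij}=1$, we get

$$E[V_z(k+1)\mid\mathcal F_k]\le V_z-\frac\gamma2\sum_{i,j}\tilde A_{ij}\|x_j-x_i\|^2-2\alpha\Big(\sum_i f_i(x_i)-f(z)\Big)+\frac{2nL^2\alpha^2}{\gamma}.$$

Choose two agents whose estimates are at distance $D$, and join them by a simple path $P$ in $\tilde{\mathcal E}$. This path has fewer than $n$ edges, so (2) and (5) give

$$D^2\le n\sum_{(j,i)\in P}\|x_j-x_i\|^2\le\frac n{2\gamma}\sum_{i,j}\tilde A_{ij}\|x_j-x_i\|^2 .$$

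The Lipschitz property gives $\sum_if_i(x_i)\ge f(x_p)-nLD$. Consequently,

$$E[V_z(k+1)\mid\mathcal F_k]\le V_z-2\alpha\big(f(x_p)-f(z)\big)-\frac{\gamma^2}{n}D^2+2nL\alpha D+\frac{2nL^2\alpha^2}{\gamma}.$$

Inequality (7) follows because $2nL\alpha D\le\frac{\gamma^2}{2n}D^2+\frac M2\alpha^2$ and $2nL^2/\gamma\le M/2$. ∎

## IV. Convergence Analysis

We treat diminishing stepsizes first. They need not be monotone.

**Assumption 5:** (Diminishing Stepsize) *The stepsizes satisfy $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.*

The following result contains Theorem 1 of [7].

**Theorem 1:** *Under Assumptions 1–5, for every $i\in\mathcal N$,*

$$\lim_{k\to\infty}E[f(\tilde x_i(k))]=f^*\qquad\text{and}\qquad\lim_{k\to\infty}f(\tilde x_i(k))=f^*\ \text{ with probability 1}.$$

*Proof:* Fix $z\in X^*$. Take expectations in (7) with $p=i$, sum over time, and use $V_z\ge0$:

$$E\sum_{t=0}^k\Big[2\alpha(t)\big(f(x_i(t))-f^*\big)+\frac{\gamma^2}{2n}D(t)^2\Big]\le V_z(0)+M\sum_{t=0}^k\alpha(t)^2. \tag{8}$$

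All terms on the left are nonnegative, and the right side is bounded in $k$. By monotone convergence, the random variable

$$S_i=\sum_{t=0}^\infty\alpha(t)\big(f(x_i(t))-f^*\big)$$

has finite expectation, and so it is almost surely finite. By (4) and the convexity of $f$,

$$0\le f(\tilde x_i(k))-f^*\le\frac{S_i}{\sum_{t=0}^k\alpha(t)}.$$

The denominator tends to infinity, which proves both limits. ∎

This completes the proof of the main theorem. The rest of the section draws two further consequences from Lemma 2. The first is convergence of the iterates themselves, by the standard stochastic quasi-Fejér argument (see Combettes and Pesquet [4]). It uses Doob's theorem that a nonnegative supermartingale has a finite limit almost surely.

**Proposition 1:** *Under Assumptions 1–5, with probability 1 the sequences $\{x_i(k)\}$, $i\in\mathcal N$, converge to a common point of $X^*$.*

*Proof:* Let $Z$ be a countable dense subset of $X^*$. For $z\in Z$, inequality (7) shows that $V_z(k)+M\sum_{t\ge k}\alpha(t)^2$ is a nonnegative supermartingale. Together with (8), this implies that almost surely $V_z(k)$ converges for all $z\in Z$, $D(k)\to0$, and $S_1<\infty$. Fix such an outcome.

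The iterates are bounded, and $\liminf_kf(x_1(k))=f^*$ because $\sum_k\alpha(k)=\infty$. Hence, along some subsequence, $x_1(k)$ tends to a point $\bar x\in X^*$. Since $D(k)\to0$, so does every $x_i(k)$. It follows that $\lim_kV_z(k)=n\|\bar x-z\|^2$ for all $z\in Z$, and therefore

$$\limsup_{k\to\infty}\|x_i(k)-\bar x\|\le(\sqrt n+1)\|\bar x-z\|.$$

Let $z$ tend to $\bar x$ within $Z$. ∎

The second consequence concerns constant stepsizes. Write

$$y(0)=\frac1n\sum_jx_j(0),\qquad\Delta=\Big(\sum_j\|x_j(0)-y(0)\|^2\Big)^{1/2}.$$

**Theorem 2:** *Suppose that Assumptions 1–4 hold and $\alpha(k)=\alpha$ for all $k$.*

(a) *For all $i\in\mathcal N$ and $k\ge0$, with $R=\Delta^2/(2\alpha)$,*

$$E\big[|f(\tilde x_i(k))-f^*|\big]\le\frac{n\,\mathrm{dist}^2(y(0),X^*)}{2\alpha(k+1)}+\frac{2n^3L^2\alpha}{\gamma^2}+\frac{R}{k+1}. \tag{9}$$

(b) *If $A(k)$ is almost surely doubly stochastic, then (9) also holds with $R=6n^3L\Delta/\gamma^2$.*

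*Proof:* Let $z$ be the point of $X^*$ nearest to $y(0)$.

(a) Inequality (8) holds for any stepsizes, and $V_z(0)=n\|y(0)-z\|^2+\Delta^2$. Divide (8) by $2\alpha(k+1)$ and use the convexity of $f$.

(b) We subtract the effect of the initial disagreement. Define

$$u_i(0)=x_i(0)-y(0),\qquad u_i(t+1)=\sum_ja_{ij}(t)u_j(t),\qquad U(t)=\Big(\sum_i\|u_i(t)\|^2\Big)^{1/2}.$$

Double stochasticity gives $\sum_iu_i(t)=0$, so

$$U(t)^2=\frac1{2n}\sum_{i,j}\|u_i(t)-u_j(t)\|^2\le\frac n2\max_{i,j}\|u_i(t)-u_j(t)\|^2.$$

Lemma 2, applied to the $u_i$ with zero stepsize and reference point $0$, then gives $E[U(t+1)^2]\le(1-\gamma^2/n^2)E[U(t)^2]$. Hence $E[U(t)]\le(1-\gamma^2/(2n^2))^t\Delta$, and $\sum_tE[U(t)]\le2n^2\Delta/\gamma^2$.

The vectors $w_j=x_j-u_j$ all start at $y(0)$. At time $t$ they perform step (3) for the functions $g_j=f_j(\cdot+u_j(t))$. These functions satisfy Assumption 1 and are determined by $\mathcal F_t$, so the proof of Lemma 2 applies to this step unchanged. By the Lipschitz property,

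$$\sum_j\big(g_j(w_i(t))-g_j(z)\big)\ge f(x_i(t))-f^*-3nLU(t).$$

Summing (7) for the $w_j$ over time therefore gives

$$2\alpha\sum_{t=0}^kE\big[f(x_i(t))-f^*\big]\le n\|y(0)-z\|^2+(k+1)M\alpha^2+\frac{12\alpha n^3L\Delta}{\gamma^2}.$$

Conclude as in part (a). ∎

*Remark:* Theorem 2 of [7] assumes $\max_j\|x_j(0)\|\le L$. In place of the last two terms of (9), it has $(B+13nL^2/2)\alpha$, where

$$B=\frac{3Cn^2L^2}{1-\beta},\qquad\beta=\exp\Big(-\frac{\gamma^{4(n-1)}}{4(n-1)}\Big),$$

and $C\ge1$ depends only on $n\ge2$ and $\gamma$. As printed, that bound lacks a necessary term for the initial disagreement. For example, take $n=2$, $f_1(x)=f_2(x)=|x|$, all weights equal to $1/2$, and $x_1(0)=-x_2(0)=1$. The error at $k=0$ is $2$, while the printed bound tends to zero with $\alpha$.

Proposition 2(b) and Lemma 7 of [7] yield the bound after $(B+6nL^2)/(k+1)$ is added, and part (b) above implies this corrected statement. Indeed, $\Delta\le\sqrt nL$, and (5) forces $\gamma\le1/2$, so that

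$$B\ge12(n-1)n^2L^2\gamma^{-4(n-1)}\ge\frac{6n^4L^2}{\gamma^2}.$$

When the agents share a starting point, $\Delta=0$ and part (a) already implies the printed bound.

## V. Conclusions

We have derived the convergence theorem of Lobel and Ozdaglar from one inequality of the same form as in the centralized subgradient method. The network enters through the lower bound on the self-weights, the column sums of the mean matrix, and one path in the mean graph. The same inequality gives almost sure convergence of the iterates and a constant-stepsize bound that is polynomial in $n$ and $1/\gamma$.

We have not optimized the constants, and spectral methods can give better ones on well-connected graphs. The argument also relies on the mean graph being connected at every step. It would be interesting to find an equally short treatment of dependent networks that are connected only over windows of time, such as those of [1].
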